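# A Noise-Tolerant Ellipsoid Recursion for Adaptive Identification under Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton recursions that identify quantized systems without persistent excitation need a lower bound on the noise density over the whole signal range. For Gaussian noise, their guarantees deteriorate exponentially as the noise gets weaker. We remove this requirement with a deterministic recursion that uses $O(d^2)$ memory and $O(d^2)$ operations per step in dimension $d$. The noise distribution is known and has median zero, while the regressors and the $m$ thresholds may come from arbitrary feedback. Let $\Lambda$ be the logarithm of the ratio between a bound on the signal and a chosen resolution, below which errors are not counted. With probability $1-\delta$, the cumulative squared Hellinger error at the thresholds adjacent to the prediction is $O(d(d+\log(\Lambda/\delta))\Lambda)$ for log-concave noise, Cauchy noise and zero noise. For arbitrary noise, the excess $\ell_1$ loss over a given horizon $n$ is $O(md\sqrt{n\Lambda}\log(2d\Lambda/\delta))$. For binary observations and fixed $d$, both bounds are optimal up to factors logarithmic in $\Lambda/\delta$. A second step gives a Lai–Wei-type parameter error bound in terms of the regressors whose signals lie near a threshold. It needs a density lower bound only near the median.

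**Keywords:** Adaptive identification, Quantized observations, Ellipsoid method, Signal-to-noise ratio, Regret.

## 1. Introduction

A quantized sensor reports only which of finitely many intervals contains a signal. Such data come from switch-type sensors, low-rate communication links and ordinal decisions such as the granting of probation (Wang et al., 2003; Zheng et al., 2025). The regressors are often produced by feedback, so neither independence nor persistent excitation (PE) is available.

Zhang et al. (2022) and Zhang and Guo (2024) showed that quasi-Newton recursions handle such data under the excitation condition of Lai and Wei (1982). Zheng et al. (2025) obtained the same result for an $\ell_1$-based algorithm, called ADA. They also proved that its average regret vanishes if the signal is asymptotically separated from the thresholds.

For finitely valued observations, these analyses need bounded regressors and a positive lower bound on the noise density over the entire signal range. The reciprocal of that bound enters the estimates. For Gaussian noise with standard deviation $\sigma$ and a range $G$, it is of order $\sigma e^{G^2/(2\sigma^2)}$. Thus the guarantees worsen as the data get cleaner, and they do not cover noise whose support is narrower than the signal range. The second step of ADA was designed to counter the slow adaptation caused by this bound, but its analysis still depends on it. Later work treats tampered sensor networks (Guo and Zhang, 2026), projection-free estimation under PE (arXiv:2612.22214) and unknown noise in FIR systems (arXiv:2612.39257).

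The same obstacle is known in online logistic regression with parameter norm $B$. The regret bound of the online Newton step is exponential in $B$ (Hazan et al., 2007), and Jézéquel et al. (2020) reduced it to $O(dB\log(Bn))$ at a similar cost. Bayesian mixtures attain $O(d\log(Bn))$, but they store all the data and integrate over the parameter space (Foster et al., 2018). These results concern the logarithmic loss and, unlike ours, allow arbitrary labels.

Without noise, the ellipsoid method (Yudin and Nemirovski, 1976; Shor, 1977) combines $O(d^2)$ cost with a mistake bound logarithmic in the scale (Maass and Turán, 1994). However, one noisy observation can cut away the true parameter. Noise-tolerant relatives use shallow cuts that stop at the noise level (Cohen et al., 2020), a full distribution over parameters with freely chosen thresholds (Liu et al., 2021), or batches of independent samples (Blum et al., 1998). The online algorithm of Diakonikolas et al. (2024) tolerates unknown label flips, but its bound is polynomial in the inverse margin.

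We construct an ellipsoid recursion that absorbs one noisy observation at a time, with no control over the regressors or thresholds. To our knowledge, it is the first fixed-memory algorithm whose regret under arbitrary feedback is logarithmic in the signal-to-noise ratio, up to an iterated logarithm. For a known noise distribution with median zero, our contributions are as follows.

- We prove a logarithmic bound on the prediction error under a scale-invariant shape condition (Theorem 1), and a square-root bound without it (Theorem 2). Both count the errors above a chosen resolution, and neither needs excitation or a density. Theorem 5 gives lower bounds.
- If the density is bounded below near the median, we bound the parameter error in terms of that local bound and the excitation near the thresholds (Theorem 3).
- We extend the average-regret theorem of Zheng et al. (2025) to all noise with a uniformly unique median. No prior parameter set is needed, and the regressors may grow almost exponentially (Theorem 4).

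Section 2 states the model and assumptions. Section 3 gives the algorithm and theorems, Section 4 applies them to probit and logit models, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem Formulation

### 2.1 Quantized Observation Model

As in Zheng et al. (2025), the observations are

$$y_{k+1}=S_k(u_k+\epsilon_{k+1}),\qquad u_k=\phi_k^{\mathrm T}\theta,\qquad S_k(x)=1+\sum_{j=1}^m \mathrm I_{[x>c_{jk}]},\qquad k\ge0. \tag{1}$$

Here $\theta\in\mathbb R^d$ is unknown, $\phi_k$ is the regressor, $\epsilon_{k+1}$ is the noise, and $c_{1k}\le\dots\le c_{mk}$ are the thresholds.

If the noise has conditional median zero, a best $\ell_1$ predictor is $y^*_{k+1}=S_k(u_k)$. The regret and the excess $\ell_1$ loss of a predictor $\hat y_{k+1}$ are

$$R_k=|\hat y_{k+1}-y^*_{k+1}|,\qquad \mathcal E_k=\mathbb E_k|y_{k+1}-\hat y_{k+1}|-\mathbb E_k|y_{k+1}-y^*_{k+1}|. \tag{2}$$

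### 2.2 Notations and Assumptions

**Notations.** The observations are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Norms are Euclidean, $\mathrm I_{[\cdot]}$ is an indicator, $I_d$ is the identity matrix, and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants. The distance from the signal to the thresholds is $\zeta_k=\min_j|u_k-c_{jk}|$.

**Assumption 1.** The regressor $\phi_k$ and the thresholds $c_{jk}$ are known and $\mathcal F_k$-measurable. Moreover, $\|\theta\|\le B$ for a known $B>0$.

**Assumption 2.** The conditional distribution function $F_{k+1}$ of $\epsilon_{k+1}$ given $\mathcal F_k$ is known, and $F_{k+1}(0-)\le\frac12\le F_{k+1}(0)$.

The regressors and thresholds may be unbounded, and may depend on $\theta$ and on the past estimates. We write

$$p_{jk}(x)=1-F_{k+1}(c_{jk}-x),\qquad b_{j,k+1}=\mathrm I_{[y_{k+1}>j]}.$$

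Then $p_{jk}$ is nondecreasing and $\mathbb E_k b_{j,k+1}=p_{jk}(u_k)$. The next two assumptions are used only where stated.

**Assumption 3.** For some constant $\kappa\ge1$ and all $k$, the functions $F_{k+1}^{-\kappa}$ and $(1-F_{k+1})^{-\kappa}$ are convex maps from $\mathbb R$ to $[1,\infty]$.

**Assumption 4.** There are known $h,\ell>0$ such that $F_{k+1}(x')-F_{k+1}(x)\ge h(x'-x)$ for all $k$ and all $-3\ell\le x\le x'\le3\ell$.

**Remark 1.** Assumption 3 is the convexity condition behind the bi-$s^*$-concave distributions of Laha et al. (2021). It is unchanged when the noise is rescaled. It holds with $\kappa=1$ for zero noise. It also holds with $\kappa=1$ for every log-concave density, including the Gaussian, logistic, Laplace and uniform ones, because $F$ and $1-F$ are then log-concave. For Student's law with $\nu$ degrees of freedom, $F^{-1/\nu}$ and $(1-F)^{-1/\nu}$ are convex (Borell, 1975), so $\kappa=\max\{1,1/\nu\}$ works. In particular, $\kappa=1$ for Cauchy noise. The algorithm does not use $\kappa$.

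## 3. The Main Results

### 3.1 Adaptive Algorithm

Choose $\delta\in(0,1)$, deterministic resolutions $\tau_k>0$, and a deterministic nonincreasing sequence $\eta_k\in[0,1]$. Define

$$\Lambda_k=\log\Big(3+B\max_{i\le k}\frac{\|\phi_i\|}{\tau_i}\Big),\qquad \Sigma_k=\sum_{i\le k}\eta_i^2,\qquad L_k=4\log\frac{18(\Lambda_k+\Sigma_k)}{\delta},$$

$$r=\frac1{80d},\qquad a_k=\min\Big\{\frac r{12},\frac1{32L_k}\Big\},\qquad \Gamma_k=d(d+L_k)\Lambda_k+L_k\Sigma_k .$$

**Algorithm 1. The Soft-Cut Ellipsoid Algorithm**

**Step 1.** Start from $\bar\theta_0=0$ and $\bar P_0=4B^2I_d$. At time $k$, compute

$$\bar u_k=\phi_k^{\mathrm T}\bar\theta_k,\qquad s_k=(\phi_k^{\mathrm T}\bar P_k\phi_k)^{1/2},\qquad \bar y_{k+1}=S_k(\bar u_k).$$

The set $J_k=\{\bar y_{k+1}-1,\bar y_{k+1}\}\cap\{1,\dots,m\}$ indexes the thresholds adjacent to $\bar u_k$. If $s_k\le\tau_k$, leave $\bar\theta_k$ and $\bar P_k$ unchanged. Otherwise call $k$ *active*, and for $j\in J_k$ compute

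$$p_j^\pm=p_{jk}(\bar u_k\pm rs_k),\qquad \pi_j=\frac{p_j^++p_j^-}2,\qquad w_j=\frac{p_j^+-p_j^-}2,\qquad g_j=\max\Big\{\frac{w_j}{\pi_j(1-\pi_j)},\eta_k\Big\},$$

with $g_j=1$ if $\pi_j\in\{0,1\}$. Then set

$$v_{k+1}=\frac1{|J_k|}\sum_{j\in J_k}g_j(b_{j,k+1}-\pi_j),\qquad \omega_k=\frac1{|J_k|}\sum_{j\in J_k}g_jw_j,$$

$$\gamma_k=\frac{a_k\omega_k}4,\qquad \rho_k=8a_kr\omega_k+18L_ka_k^2\eta_k^2,$$

$$\bar\theta_{k+1}=\bar\theta_k+a_kv_{k+1}\frac{\bar P_k\phi_k}{s_k},\qquad
\bar P_{k+1}=(1+\rho_k)\Big(\bar P_k-\frac{\gamma_k}{1+\gamma_k}\frac{\bar P_k\phi_k\phi_k^{\mathrm T}\bar P_k}{s_k^2}\Big). \tag{3}$$

**Step 2** (under Assumption 4). Start from $\theta_0=0$ and $P_0=B^2I_d$. Call $k$ *local* if $s_k\le\ell$ and $|c_{jk}-\bar u_k|\le2\ell$ for some $j\in J_k$.

At a local time, take the smallest such $j$. Let $\hat u_k$ be the point of $[\bar u_k-\ell,\bar u_k+\ell]$ nearest to $\phi_k^{\mathrm T}\theta_k$, and compute

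$$\begin{aligned}
\theta_k'&=\theta_k+(\hat u_k-\phi_k^{\mathrm T}\theta_k)\frac{P_k\phi_k}{\phi_k^{\mathrm T}P_k\phi_k}\qquad(\theta_k'=\theta_k\text{ if }\phi_k=0),\\
P_{k+1}&=P_k-\frac{h^2P_k\phi_k\phi_k^{\mathrm T}P_k}{1+h^2\phi_k^{\mathrm T}P_k\phi_k},\\
\theta_{k+1}&=\theta_k'+hP_{k+1}\phi_k\big[b_{j,k+1}-p_{jk}(\hat u_k)\big].
\end{aligned} \tag{4}$$

At other times, leave $\theta_k$ and $P_k$ unchanged and put $\hat u_k=\bar u_k$. The two-step predictor is $\hat y_{k+1}=S_k(\hat u_k)$.

**Remark 2.** Apart from evaluating $S_k$, an iteration takes $O(d^2)$ arithmetic operations and at most five evaluations of $F_{k+1}$. As in ADA, only the sign of a prediction error is used, here $\operatorname{sgn}[y_{k+1}-\bar y_{k+1}]$.

The innovation $v_{k+1}$ tests the two signal values $\bar u_k\pm rs_k$ against each other, and $\omega_k$ measures how informative this test is. The ellipsoid contracts along $\phi_k$ in proportion to $\omega_k$, so no curvature bound is needed. It also dilates in all directions, which prevents the noise from pushing $\theta$ out.

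For $\eta_k=0$, each summand of $v_{k+1}$ is the bounded likelihood-ratio statistic associated with the distance of Le Cam (1986). Step 2 is a localized form of the recursion of Zhang et al. (2022). Localizing the curvature by a confidence set also appears in Faury et al. (2022).

### 3.2 The Main Theorems

Let $\bar R_k$ and $\bar{\mathcal E}_k$ be the quantities (2) for $\bar y_{k+1}$. With $H^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$, define

$$e_k=\max_{j\in J_k}|p_{jk}(u_k)-p_{jk}(\bar u_k)|,\qquad H_k^2=\max_{j\in J_k}H^2\big(p_{jk}(u_k),p_{jk}(\bar u_k)\big).$$

For binary observations, these are the total variation distance and the squared Hellinger distance between the true and predicted laws of $y_{k+1}$. The times at which the signal error exceeds the resolution form the set

$$\mathcal T_n=\{k\le n:\ |u_k-\bar u_k|>\tau_k\}.$$

**Theorem 1.** Let Assumptions 1–3 hold. With probability at least $1-\delta$, for all $n\ge0$,

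$$(\theta-\bar\theta_n)^{\mathrm T}\bar P_n^{-1}(\theta-\bar\theta_n)\le1 \tag{5}$$

and

$$\sum_{k\in\mathcal T_n}H_k^2\le C\kappa\,\Gamma_n. \tag{6}$$

If $\eta_k\equiv0$, then $\Gamma_n\le Cd\big(d+\log(\Lambda_n/\delta)\big)\Lambda_n$.

**Remark 3.** The noise level does not appear in (6). For bounded regressors, constant $\tau_k$ and $\eta_k\equiv0$, the bound is also independent of $n$. Up to the term $\log(\Lambda_n/\delta)$, it is the mistake bound of the noise-free ellipsoid method. Inequality (5) also certifies individual predictions: if no threshold is within $s_k$ of $\bar u_k$, then $\bar y_{k+1}=y^*_{k+1}$.

The next theorem allows atoms, gaps in the support and arbitrarily heavy tails.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\eta_k>0$. With probability at least $1-\delta$, for all $n\ge0$, inequality (5) holds and

$$\sum_{k\in\mathcal T_n}\bar{\mathcal E}_k\le2m\sum_{k\in\mathcal T_n}e_k\le \frac{Cm\,\Gamma_n}{\eta_n}. \tag{7}$$

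If a horizon $N$ and a constant $\Lambda\ge\Lambda_{N-1}$ are given, the choice $\eta_k\equiv\min\{1,d\sqrt{\Lambda/N}\}$ yields, on this event,

$$\sum_{k\in\mathcal T_{N-1}}\bar{\mathcal E}_k\le Cmd\sqrt{N\Lambda}\,\log(2d\Lambda/\delta). \tag{8}$$

**Remark 4.** For $\eta_k=(k+1)^{-1/2}$, we have $\Sigma_n\le1+\log(n+1)$. This single choice gives the bound $Cm\Gamma_n\sqrt{n+1}$ in (7) and keeps the bound (6) polylogarithmic.

We turn to parameter estimation. Define

$$\lambda_{\max}(n)=\lambda_{\max}\Big\{\sum_{k\le n}\phi_k\phi_k^{\mathrm T}\Big\},\qquad
\lambda^\ell_{\min}(n)=\lambda_{\min}\Big\{\sum_{k\le n,\ \zeta_k\le\ell}\frac{\phi_k\phi_k^{\mathrm T}}{\max\{1,\|\phi_k\|^2\}}\Big\},$$

$$\Psi_n=1+\log(1/\delta)+d\log\big(1+h^2B^2\lambda_{\max}(n)\big).$$

Let $\kappa_n=\min\{\kappa,1/\eta_n\}$, where $\kappa=\infty$ if Assumption 3 is not imposed.

**Theorem 3.** Let Assumptions 1, 2 and 4 hold, with $\tau_k\le\ell$ and $\kappa_n<\infty$. Put $N_n=C(\kappa_n+d^2)\Gamma_n/(h\ell)^2$ for a suitable absolute constant $C$. With probability at least $1-2\delta$, for all $n\ge0$ and $x>0$,

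$$\|\theta-\theta_{n+1}\|^2\le\frac{\Psi_n}{B^{-2}+h^2\big(\lambda^\ell_{\min}(n)-N_n\big)_+}, \tag{9}$$

$$\sum_{k\le n}R_k\,\mathrm I_{[\zeta_k>x]}\le m\Big(N_n+\frac{2\Psi_n}{h^2x^2}\Big). \tag{10}$$

If the noise also has a conditional density bounded by $\bar h$, then on the same event

$$\sum_{k\le n}\mathcal E_k\le mN_n+2m(\bar h/h)\sqrt{2(n+1)\Psi_n}. \tag{11}$$

**Remark 5.** Under Assumption 3 with bounded regressors, take $\tau_k\equiv\ell$ and $\eta_k\equiv0$. Then $N_n$ is bounded. If $\lambda^\ell_{\min}(n)\to\infty$, (9) gives the Lai–Wei rate $O(\log\lambda_{\max}(n)/\lambda^\ell_{\min}(n))$. Some restriction to signals near a threshold is unavoidable. With bounded noise, observations of signals far from all thresholds do not respond to a small change in $\theta$.

Restarting gives an almost sure result with no prior bound on $\theta$.

**Theorem 4.** Let Assumptions 1 and 2 hold, except that no bound on $\|\theta\|$ is known. Restart Step 1 at each time $2^i$, $i\ge1$, with $B=2^i$, $\delta=\tau_k=2^{-i}$ and $\eta_k=i^{-2}$. Suppose that, almost surely:

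1. $\inf_k\min\{F_{k+1}(x)-\frac12,\ \frac12-F_{k+1}(-x)\}>0$ for each $x>0$;
2. $\log(1+\|\phi_k\|)=o(k/\log^3k)$;
3. $\lim_{x\downarrow0}\limsup_{n\to\infty} n^{-1}\sum_{k\le n}\mathrm I_{[\zeta_k\le x]}=0$.

Then $n^{-1}\sum_{k=2}^n\bar R_k\to0$ almost surely.

Condition 3 is the separation condition of Zheng et al. (2025). The following lower bounds adapt the arguments of Littlestone (1988) and Ben-David et al. (2009).

**Theorem 5.** Let $m=1$. Fix any predictor with values in $\{1,2\}$, possibly randomized, that uses the noise law, the past data and the current regressor and threshold. Let $q\ge1$ and $N\ge dq$ be integers, and put $B=2^{q+2}\sqrt d$.

(a) There is a noise-free system with $\|\theta\|\le B$, $\|\phi_k\|=1$ and $\zeta_k\ge2$ for which $\mathbb E\sum_{k<N}R_k\ge dq/2$.

(b) There is a system with the same bounds and i.i.d. symmetric noise for which $\mathbb E\sum_{k<N}\mathcal E_k\ge\sqrt{dqN}/23$.

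(c) There is a noise-free scalar system with $|\theta|\le1$, $\phi_k=3^{k+1}$ and $\zeta_k\ge\frac12$ whose average regret tends to $\frac12$ almost surely.

**Remark 6.** In (a) and (b), take $\tau_k\equiv1$ and $q\ge\log d$. Then $\Lambda_n$ is of order $q$, and every wrong prediction of Step 1 up to time $n$ belongs to $\mathcal T_n$. Without noise, $H_k^2=\bar R_k$. Hence (6) with $\eta_k\equiv0$ and (8) are optimal up to factors $d$ and $\sqrt d$, respectively, and a logarithm of $d\Lambda/\delta$. By (c), Theorem 4 cannot be extended to exponentially growing regressors.

## 4. Application to Probit and Logit Decision Models

The probation model of Zheng et al. (2025) is a probit model. For it and its logit counterpart, our bounds take the following form.

**Corollary 1.** Let Assumption 1 hold with $\|\phi_k\|\le1$. Let the noise be conditionally centered Gaussian or logistic with known scale $\sigma$. Put $\mathsf S=B/\sigma$ and $\eta_k\equiv0$.

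(a) Take $\tau_k=\sigma/(k+1)^2$. With probability at least $1-\delta$, for all $n$,

$$\sum_{k\le n}H_k^2\le Cd\big(d+\log(\Lambda/\delta)\big)\Lambda,\qquad \Lambda=\log\big(3+\mathsf S(n+1)^2\big).$$

(b) Take $\tau_k=\ell=\sigma/3$ and $h=1/(6\sigma)$. Put $\Lambda=\log(3+3\mathsf S)$ and $N_*=Cd^3(d+\log(\Lambda/\delta))\Lambda$. With probability at least $1-2\delta$, for all $n$,

$$\sum_{k\le n}\mathcal E_k\le mN_*+9m\sqrt{(n+1)\Psi_n},$$

and $\|\theta-\theta_{n+1}\|^2\le72\sigma^2\Psi_n/\lambda^\ell_{\min}(n)$ whenever $\lambda^\ell_{\min}(n)\ge2N_*$.

*Proof.* Both densities are log-concave, at most $1/(2\sigma)$ everywhere, and at least $1/(6\sigma)$ on $[-\sigma,\sigma]$. In (a), a time $k\le n$ outside $\mathcal T_n$ contributes $H_k^2\le e_k\le(k+1)^{-2}$, and Theorem 1 covers the other times. Part (b) follows from Theorem 3. ∎

In (b), $\Psi_n\le1+\log(1/\delta)+d\log(1+\mathsf S^2(n+1))$. Thus every bound in the corollary depends on the signal-to-noise ratio $\mathsf S$ only through its logarithm. For Gaussian noise, the global density bound used in the earlier analyses is of order $e^{-\mathsf S^2/2}/\sigma$ or smaller.

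## 5. Conclusion

When the noise law is known, quantized systems can be predicted under arbitrary feedback at the cost of recursive least squares, with no lower bound on the noise density. Given enough excitation near the thresholds, a density bound near the median suffices for identification. Our numerical constants are conservative, and we have not tested the algorithm on data. It remains open whether the gap in $d$ described in Remark 6 can be closed at the same computational cost.

## Appendix A. Proof of the Theorems

Assumptions 1 and 2 are in force in Lemmas 2–7. Let

$$V_k=(\theta-\bar\theta_k)^{\mathrm T}\bar P_k^{-1}(\theta-\bar\theta_k).$$

At an active time, write $p_j=p_{jk}(u_k)$ and define

$$z_k=\frac{u_k-\bar u_k}{s_k},\qquad M_j=\max\{|p_j-\pi_j|,w_j\},$$

$$A_k=\frac1{|J_k|}\sum_{j\in J_k}g_jM_j,\qquad Q_k=\max\Big\{1,\frac{|z_k|}r\Big\}A_k,$$

$$X_k=-2a_kz_kv_{k+1}+a_k^2v_{k+1}^2+\gamma_k(z_k-a_kv_{k+1})^2.$$

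Then $Q_k\ge A_k\ge\omega_k$, and $z_k^2\le V_k$ by the Cauchy–Schwarz inequality. The matrix inversion formula gives

$$\bar P_{k+1}^{-1}=\frac{\bar P_k^{-1}+\gamma_k\phi_k\phi_k^{\mathrm T}/s_k^2}{1+\rho_k}. \tag{A.1}$$

At inactive times, put $Q_k=X_k=\omega_k=\gamma_k=\rho_k=0$. By (3) and (A.1), at all times,

$$(1+\rho_k)V_{k+1}=V_k+X_k. \tag{A.2}$$

We omit time indices when a single step is considered.

**Lemma 1** (Ville's inequality). A nonnegative supermartingale with initial value one ever reaches a level $x>0$ with probability at most $1/x$.

**Lemma 2.** Let $x$ be $\mathcal F_k$-measurable, and let $D$ be the set of $j$ such that exactly one of $u_k$ and $x$ exceeds $c_{jk}$. The predictor $S_k(x)$ has regret $|D|$ and excess loss $\sum_{j\in D}|2p_{jk}(u_k)-1|$. Moreover,

$$|p_{jk}(u_k)-\tfrac12|\le|p_{jk}(u_k)-p_{jk}(x)|,\qquad j\in D. \tag{A.3}$$

If $x=\bar u_k$, the left side of (A.3) is at most $e_k$ for every $j\in D$. In particular, $\bar{\mathcal E}_k\le2me_k$.

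*Proof.* We have $|y_{k+1}-S_k(x)|=\sum_j|b_{j,k+1}-\mathrm I_{[x>c_{jk}]}|$. By Assumption 2, $p_{jk}(t)\le\frac12$ for $t\le c_{jk}$, and $p_{jk}(t)\ge\frac12$ for $t>c_{jk}$. Taking conditional expectations gives the excess loss, and (A.3) follows from the same inequalities.

For $x=\bar u_k$, a nonempty $D$ is either $\{\bar y,\dots,y^*-1\}$ or $\{y^*,\dots,\bar y-1\}$. By monotonicity, $|p_{jk}(u_k)-\frac12|$ is largest on $D$ at $j=\bar y$ or $j=\bar y-1$, respectively. This index lies in $J_k$. ∎

**Lemma 3.** At an active time, $|v|\le1$, $\omega\le1$, and

$$z\,\mathbb E_kv\ge rQ-2r\omega,\qquad \mathbb E_kv^2\le2A+\eta^2. \tag{A.4}$$

*Proof.* Since $w_j\le\min\{\pi_j,1-\pi_j\}$, we have $g_j\max\{\pi_j,1-\pi_j\}\le1$. This gives $|v|\le1$ and $\omega\le1$.

If $z\ge r$, then $p_j\ge p_j^+$, so $p_j-\pi_j=M_j$ and $z\mathbb E_kv=rQ$. The case $z\le-r$ is symmetric. If $|z|<r$, then $|p_j-\pi_j|\le w_j$, so $Q=\omega$ and $z\mathbb E_kv\ge-r\omega=rQ-2r\omega$.

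Now put $v_j=g_j(b_j-\pi_j)$. If $g_j=\eta$, then $v_j^2\le\eta^2$. Otherwise $g_j\pi_j(1-\pi_j)=w_j$, and

$$\mathbb E_kv_j^2=g_j^2\big[\pi_j(1-\pi_j)+(p_j-\pi_j)(1-2\pi_j)\big]\le g_jw_j+g_j|p_j-\pi_j|\le2g_jM_j.$$

Jensen's inequality for the average over $J_k$ completes the proof. ∎

The next lemma shows that $Q_k$ dominates the prediction error.

**Lemma 4.** At an active time, $\eta_ke_k\le4Q_k$. Under Assumption 3, also $\max\{e_k^2,H_k^2\}\le8\kappa Q_k$.

*Proof.* Fix $j\in J_k$, omit it from the notation, and put $p^0=p_{jk}(\bar u_k)\in[p^-,p^+]$. Then $|p-p^0|\le2M$. Since $g\ge\eta$ and $|J_k|\le2$, the first claim follows.

For $0\le x'<x\le1$, define

$$\chi(x,x')=\chi(x',x)=\frac{(x-x')^2}{x(1-x')}=\Big(1-\frac{x'}x\Big)\Big(1-\frac{1-x}{1-x'}\Big),$$

and put $\chi(x,x)=0$. The product form shows that $\chi$ does not decrease when $[x',x]$ is enlarged. Also $(x-x')^2\le\chi(x,x')$, and

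$$H^2(x,x')\le\frac12\Big[\frac{(x-x')^2}{x}+\frac{(x-x')^2}{1-x'}\Big]\le\chi(x,x').$$

It therefore suffices to prove

$$\chi(p,p^0)\le4\kappa\max\{1,|z|/r\}\,gM. \tag{A.5}$$

We may assume $p\ne p^0$. If $|z|\le r$, then $w>0$ and

$$\chi(p,p^0)\le\chi(p^+,p^-)=\frac{4w^2}{p^+(1-p^-)}\le4gw.$$

Let $z>r$, and put $t=(z+r)/(2r)\in[1,z/r]$. We claim that

$$\frac{p-p^-}{p(1-p^-)}\le2t\kappa g. \tag{A.6}$$

If $p^-=0$, the left side is one and $g\ge1$, so (A.6) holds. Otherwise $0<p^-<p\le1$. The point $\bar u+rs$ equals $(1-1/t)(\bar u-rs)+u/t$. Convexity of $p_{jk}(\cdot)^{-\kappa}$ thus gives

$$(p^-)^{-\kappa}-p^{-\kappa}\le t\big[(p^-)^{-\kappa}-(p^+)^{-\kappa}\big].$$

Multiply by $(p^-)^\kappa$, and use $1-x\le1-x^\kappa\le\kappa(1-x)$ on $[0,1]$. This yields $(p-p^-)/p\le2t\kappa w/p^+$. Since $p^+(1-p^-)\ge\pi(1-\pi)>0$, (A.6) follows.

Finally, $p-p^-\le2M$, so $\chi(p,p^0)\le\chi(p,p^-)\le4t\kappa gM$. This proves (A.5) for $z>r$. For $z<-r$, apply the same argument to the function $x\mapsto1-p_{jk}(-x)$. ∎

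**Lemma 5.** On the event $\{V_k\le1\}$, for every $\mathcal F_k$-measurable $\lambda\in(0,L_k]$,

$$\mathbb E_ke^{\lambda X_k}\le\exp\Big\{\frac\lambda2(\rho_k-a_krQ_k)\Big\}. \tag{A.7}$$

*Proof.* Only active times need attention. We use $|z|\le1$, $|z|A\le rQ$ and $\omega\le A\le Q$. Since

$$\gamma(z-av)^2\le2\gamma z^2+2\gamma a^2v^2\le\tfrac12arQ+a^2v^2,$$

we have $X\le U+\frac12arQ$, where $U=-2azv+2a^2v^2$.

Now $|\lambda U|\le4La\le1$ and $U^2\le8a^2(z^2+a^2)v^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, together with Lemma 3 and $8La^2\le1$, gives

$$\frac1\lambda\log\mathbb E_ke^{\lambda U}\le\mathbb E_kU+L\,\mathbb E_kU^2\le-2arQ+4ar\omega+(3a^2+8La^2z^2)(2A+\eta^2).$$

By $a\le r/12$, $La\le1/32$ and $L\ge3$, respectively,

$$6a^2A\le\tfrac12arQ,\qquad 16La^2z^2A\le\tfrac12arQ,\qquad (3+8Lz^2)a^2\eta^2\le9La^2\eta^2.$$

Hence

$$\frac1\lambda\log\mathbb E_ke^{\lambda X}\le-\tfrac12arQ+4ar\omega+9La^2\eta^2=\tfrac12(\rho-arQ).\qquad∎$$

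A volume argument bounds the total dilation on every sample path.

**Lemma 6.** Let $T_n=\sum_{k\le n}\rho_k$, and let $Z_n'$ be the sum of $18L_ka_k^2\eta_k^2$ over the active $k\le n$. Then

$$T_n\le8\Lambda_n+3Z_n',\qquad 1+T_n\le9(\Lambda_n+\Sigma_n). \tag{A.8}$$

*Proof.* Put $Z=\sum_{k\le n}a_k\omega_k/(10d)$. Since $8r=1/(10d)$, we have $T_n=Z+Z_n'$. By (A.1) and $\log(1+\gamma_k)\ge a_k\omega_k/5$,

$$\log\det(\bar P_0\bar P_{n+1}^{-1})=\sum_{k\le n}\big[\log(1+\gamma_k)-d\log(1+\rho_k)\big]\ge d(Z-Z_n').$$

Let $K=B\max_{k\le n}\|\phi_k\|/\tau_k$. At active times $s_k>\tau_k$, so (A.1) also gives

$$\operatorname{tr}(\bar P_0\bar P_{n+1}^{-1})\le d+4K^2\sum_{k\le n}\gamma_k=d(1+10K^2Z).$$

By the arithmetic–geometric mean inequality and $1+20K^2\le(3+K)^4$,

$$Z-Z_n'\le\log(1+10K^2Z)\le\log(1+20K^2)+\log(1+Z/2)\le4\Lambda_n+Z/2.$$

Thus $Z\le8\Lambda_n+2Z_n'$, which proves the first claim. The second follows from $\Lambda_n\ge1$ and $54L_ka_k^2\le1$. ∎

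**Lemma 7.** With probability at least $1-\delta$, for all $n\ge0$,

$$V_n\le1,\qquad \sum_{k\le n}Q_k\le C\,\Gamma_n. \tag{A.9}$$

*Proof.* Let $k_*=\inf\{k:V_k>1\}$, and note that $V_0\le\frac14$. For $k<k_*$, apply (A.2) and Lemma 5 with $\lambda=L_k/(1+\rho_k)$:

$$\mathbb E_ke^{L_kV_{k+1}}\le\exp\Big\{L_k\frac{V_k+\rho_k/2}{1+\rho_k}\Big\}\le e^{L_kV_k}+\rho_ke^{L_k/2}.$$

The last step holds because the fraction is a convex combination of $V_k$ and $\frac12$.

Put $Y_0=e^{L_0(V_0-1)}$ and $Y_{k+1}=e^{L_k(V_{k+1}-1)}$. The sequence $L_k$ is nondecreasing, and $V_k\le1$ for $k<k_*$. Hence

$$\mathbb E_kY_{k+1}\le Y_k+\rho_ke^{-L_k/2}\qquad\text{on }\{k<k_*\}.$$

We have $Y_0\le\delta/4$. By the definition of $L_k$ and (A.8), on every sample path,

$$\sum_{k\ge0}\rho_ke^{-L_k/2}\le\frac\delta4\sum_{k\ge0}\frac{\rho_k}{(1+T_k)^2}\le\frac\delta4\int_0^\infty\frac{dt}{(1+t)^2}=\frac\delta4.$$

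Therefore $\mathbb EY_{\min\{n,k_*\}}\le\delta/2$ for all $n$. Since $Y_{k_*}>1$ when $k_*<\infty$, we get $\mathbb P(k_*<\infty)\le\delta/2$.

Next take $\lambda=\log(2/\delta)\le L_0$. By Lemma 5,

$$\exp\Big\{\lambda\sum_{k<\min\{n,k_*\}}\big(X_k+\tfrac12a_krQ_k-\tfrac12\rho_k\big)\Big\}$$

is a supermartingale in $n$. By Lemma 1, the sum in the exponent stays below one for all $n$, with probability at least $1-\delta/2$.

Suppose that this event occurs and that $k_*=\infty$. By (A.2), $\sum_{k\le n}X_k\ge V_{n+1}-V_0\ge-\frac14$. Since $a_k$ is nonincreasing, Lemma 6 gives

$$a_nr\sum_{k\le n}Q_k\le T_n+\tfrac52\le11\Lambda_n+3Z_n'.$$

We have $1/(a_nr)\le80d(960d+32L_n)$. The product $L_ka_k=\min\{L_kr/12,1/32\}$ is nondecreasing, so $L_ka_k^2\le L_na_nr/12$ for $k\le n$. Thus $3Z_n'/(a_nr)\le5L_n\Sigma_n$, and (A.9) follows. ∎

**Proof of Theorem 1.** Work on the event of Lemma 7, which gives (5). There $|u_k-\bar u_k|\le s_k$, so every $k\in\mathcal T_n$ is active. Summing the second inequality of Lemma 4 gives (6). The last statement follows from the definitions. ∎

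**Proof of Theorem 2.** On the same event, Lemma 2 and the first inequality of Lemma 4 give (7), because $\eta_k\ge\eta_n$ for $k\le n$.

If $d^2\Lambda>N$, then (8) follows from $\bar{\mathcal E}_k\le m$. Otherwise $\Sigma_{N-1}=d^2\Lambda$, so $L_{N-1}\le4\log(36d^2\Lambda/\delta)$ and $\Gamma_{N-1}\le3d^2\Lambda L_{N-1}$. Substituting in (7) gives (8). ∎

**Proof of Theorem 3.** Work on the event of Lemma 7. Let $\mathcal I_k$ be the closed $\ell$-neighborhood of the segment joining $u_k$ and $\bar u_k$. Call $k$ *exceptional* if $s_k>\ell$ and $\mathcal I_k$ contains a threshold.

Since $\mathcal I_k$ is an interval containing $\bar u_k$, it contains a threshold only if it contains some $c_{jk}$ with $j\in J_k$. If this happens and $s_k\le\ell$, then $|c_{jk}-\bar u_k|\le2\ell$. Hence every time at which $\mathcal I_k$ contains a threshold is local or exceptional.

*Counting exceptional times.* An exceptional time is active, because $\tau_k\le\ell$. Take $j\in J_k$ with $c_{jk}\in\mathcal I_k$.

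If $|u_k-\bar u_k|\ge\ell$, the segment joining $c_{jk}-u_k$ and $c_{jk}-\bar u_k$ meets $[-\ell,\ell]$. Its intersection with $[-2\ell,2\ell]$ therefore has length at least $\ell$. Assumption 4 gives $e_k\ge h\ell$, and Lemma 4 gives $Q_k\ge(h\ell)^2/(8\kappa_n)$ for $k\le n$.

If $|u_k-\bar u_k|<\ell$, then $|c_{jk}-\bar u_k|\le2\ell$. Since $s_k>\ell$, Assumption 4 gives $w_j\ge hr\ell$. As $g_j\ge4w_j$, we get $Q_k\ge\omega_k\ge2(hr\ell)^2$.

By (A.9), at most $N_n$ times $k\le n$ are exceptional.

*The local recursion.* Let $W_k=(\theta-\theta_k)^{\mathrm T}P_k^{-1}(\theta-\theta_k)$, so that $W_0\le1$. At a local time, $\theta_k'$ is the projection of $\theta_k$, in the $P_k^{-1}$-norm, onto the slab $\{x:|\phi_k^{\mathrm T}x-\bar u_k|\le\ell\}$. This slab contains $\theta$, so the projection does not increase the distance to $\theta$.

Put $\Delta_k=u_k-\hat u_k$ and $\xi_{k+1}=b_{j,k+1}-p_{jk}(u_k)$, with $j$ as in (4). Both $u_k$ and $\hat u_k$ are within $3\ell$ of $c_{jk}$, so

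$$\Delta_k\big[p_{jk}(u_k)-p_{jk}(\hat u_k)\big]\ge h\Delta_k^2.$$

Expanding (4) with $P_{k+1}^{-1}=P_k^{-1}+h^2\phi_k\phi_k^{\mathrm T}$ now gives

$$W_{k+1}\le W_k-h^2\Delta_k^2-2h\Delta_k\xi_{k+1}+h^2\phi_k^{\mathrm T}P_{k+1}\phi_k .$$

The last term equals $1-\det P_{k+1}/\det P_k$, which is at most $\log(\det P_k/\det P_{k+1})$. Its sum over the local $k\le n$ is therefore at most $d\log(1+h^2B^2\lambda_{\max}(n))$.

Given $\mathcal F_k$, the variable $\xi_{k+1}$ is centered and lies in an interval of length one. Hoeffding's lemma gives $\mathbb E_k\exp\{-2h\Delta_k\xi_{k+1}-\frac12h^2\Delta_k^2\}\le1$. By Lemma 1, the partial sums of these exponents over local times stay below $\log(1/\delta)$ with probability at least $1-\delta$. On the intersection of the two events, for all $n$,

$$W_{n+1}+\frac{h^2}2\sum_{k\le n,\ k\text{ local}}\Delta_k^2\le\Psi_n. \tag{A.10}$$

*Conclusion.* A time with $\zeta_k\le\ell$ is local or exceptional. Each summand in the definition of $\lambda^\ell_{\min}(n)$ has norm at most one, so

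$$\lambda_{\min}\{P_{n+1}^{-1}\}\ge B^{-2}+h^2\big(\lambda^\ell_{\min}(n)-N_n\big)_+ .$$

With (A.10), this proves (9).

If $k$ is neither local nor exceptional, then $\hat u_k=\bar u_k$ and $\mathcal I_k$ contains no threshold, so $R_k=\mathcal E_k=0$. An exceptional time contributes at most $m$ to either sum. At a local time, $R_k>0$ implies $|\Delta_k|\ge\zeta_k$, so (A.10) gives (10). If the density is bounded by $\bar h$, Lemma 2 gives $\mathcal E_k\le2m\bar h|\Delta_k|$ at local times. Then (11) follows from (A.10) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** For large $i$, we have $\|\theta\|\le2^i$. By the Borel–Cantelli lemma, almost surely (7) holds in all but finitely many epochs $[2^i,2^{i+1})$.

At the end of epoch $i$, condition 2 gives $\Lambda=o(2^i/i^3)$. Also $\Sigma=2^i/i^4$ and $L=O(i)$. Thus, for fixed $d$,

$$\Gamma/\eta=O(i^3\Lambda+2^i/i)=o(2^i).$$

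Fix $x>0$. Since $\tau_k<x$ eventually, summing (7) over the epochs gives

$$\sum_{k=2}^n e_k\,\mathrm I_{[|u_k-\bar u_k|>x]}=o(n).$$

If $\bar R_k>0$ and $\zeta_k>x$, then $|u_k-\bar u_k|>x$. By Lemma 2, $e_k$ is then at least the positive infimum in condition 1. Hence there are only $o(n)$ such times up to $n$, and

$$\limsup_{n\to\infty}\frac1n\sum_{k=2}^n\bar R_k\le m\limsup_{n\to\infty}\frac1n\sum_{k\le n}\mathrm I_{[\zeta_k\le x]}.$$

Let $x\downarrow0$ and use condition 3. ∎

**Proof of Theorem 5.** Draw independent fair bits $\beta_{il}$ for $1\le i\le d$ and $1\le l\le q$. Let the $i$th coordinate of $\theta$ be $2+4\sum_l\beta_{il}2^{q-l}$, so that $\|\theta\|\le B$.

Process the pairs $(i,l)$ in lexicographic order. For the pair $(i,l)$, use the $i$th unit vector as regressor, with the threshold

$$c=4\Big(\sum_{l'<l}\beta_{il'}2^{q-l'}+2^{q-l}\Big).$$

Then $\zeta_k\ge2$ and $y^*_{k+1}=1+\beta_{il}$. The bit $\beta_{il}$ is independent of this threshold and of all data from earlier pairs. Any steps left at the end repeat the last pair.

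For (a), use each pair once, without noise. Each of these $dq$ predictions is wrong with probability $\frac12$. Hence some fixed choice of the bits gives the claim.

For (b), use each pair $t=\lfloor N/(dq)\rfloor$ times, and put $\alpha=1/(8\sqrt t)$. Let the noise equal $0$ with probability $2\alpha$, and each of $\pm2B$ with probability $\frac12-\alpha$. Then $y_{k+1}=y^*_{k+1}$ with probability $\frac12+\alpha$.

For one observation, the Kullback–Leibler divergence between the two values of the current bit is $2\alpha\log\frac{1+2\alpha}{1-2\alpha}\le16\alpha^2$. By Pinsker's inequality, the total variation distance after at most $t$ observations is at most $\sqrt{8t\alpha^2}<\frac12$. Each prediction is therefore wrong with probability at least $\frac14$, and a wrong prediction has excess loss $2\alpha$. The expected total is at least

$$dq\,t\,\alpha/2=dq\sqrt t/16\ge\sqrt{dqN}/23.$$

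Again, some fixed choice of the bits attains this bound.

For (c), draw independent fair bits $\beta_0,\beta_1,\dots$, and put

$$\theta=\sum_{i\ge0}2\beta_i3^{-i-1},\qquad c_{1k}=3^{k+1}\sum_{i<k}2\beta_i3^{-i-1}+\tfrac32 .$$

Then $u_k-c_{1k}\in[2\beta_k-\frac32,\,2\beta_k-\frac12]$. Thus $\zeta_k\ge\frac12$ and $y_{k+1}=1+\beta_k$, where $\beta_k$ is independent of everything the predictor has seen. The regrets $R_k$ are therefore independent fair bits. The strong law of large numbers and Fubini's theorem give the claim for almost every $\theta$ so constructed. ∎
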